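# Be Stubborn, and Be Fair!

Claude

*Autonomous unpublished manuscript*

### Liveness under Weak and Strong Fairness from Two-Sided Stubborn Sets, without the Cycle Condition

**Abstract.** A strong stubborn set is *two-sided* if firing a transition in it gives no new behaviour to the transitions outside it. Persistent sets under Godefroid's notion of independence yield such sets. Consider a finite reduced state space of a model with deterministic transitions, built with two-sided sets, the usual visibility condition, and the non-ignoring condition for safety. The last condition holds automatically if the model is **AG EF** terminating. We prove that this state space suffices for deciding all next-free linear temporal logic properties under arbitrary weak and strong fairness assumptions on sets of transitions. No cycle condition is needed, the stubborn sets need not depend on the fairness assumption, and no further state of the model is constructed. The running time is linear in the size of the reduced state space, with a factor $2^{O(p\log p+f)}$. Here the stubborn sets are unions of $p$ basic sets, and $f$ counts the fairness constraints that they split. For unsplit weak fairness the factor is $3^p$. Under the Exponential Time Hypothesis, both exponents have optimal order in $p$.

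## I. Introduction

Stubborn, persistent, and ample set methods [2], [3], [4] fire only some of the enabled transitions in each state that they construct. The conditions on the chosen transitions depend on the question being asked. For deadlocks, the conditions D0, D1, and D2 of Section III suffice. For safety, one also makes sure that no enabled transition is ignored for good. For linear-time liveness, the classical methods impose a *cycle condition*, which enlarges a stubborn set on every cycle of the reduced state space [5], [6]. This can cost much of the reduction [7].

Valmari [1] showed that safety needs no non-ignoring condition if the model is **AG EF** terminating, that is, if it can always still reach a terminal state. He also covered may-progress and some linear-time liveness properties. He left two obstacles standing. First, the remaining liveness properties appeared to need the cycle condition. Second, liveness usually holds only under a fairness assumption, and he observed that such assumptions had never been combined satisfactorily with stubborn sets.

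The trouble with fairness is that reordering independent transitions may turn a fair execution into an unfair one. Writing the assumption into the formula avoids this, but makes the transitions that affect it visible. Peled [4] used a fairness assumption that is insensitive to reordering, and added dependencies for properties that are sensitive to it. Brim et al. [8] examined which classes of fair behaviours survive various reductions. Valmari and Vogler [9], [10] preserve fair testing, which builds in a fairness notion of its own and disregards livelocks that can be exited.

This paper addresses both obstacles by giving up the requirement that a counterexample be a path of the reduced state space. Instead, the counterexample is *decoded* from it. We assume deterministic transitions, a finite reduced state space, the conditions used for safety, and a local condition D3 that makes the stubborn sets two-sided. D3 costs nothing for persistent sets, and it cannot simply be omitted. The results are the following.

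- Fair counterexamples correspond to finite *witnesses* over the reduced state space (Theorem 5). The same reduced state space serves every weak and strong fairness assumption.
- The existence of a witness can be decided in time linear in the size of the reduced state space (Theorems 6 and 7). The factor is exponential in the parameters $p$ and $f$ of the abstract. With $n$ components, persistent sets, and fairness towards components or transitions, it is $2^{O(n\log n)}$.
- Under the Exponential Time Hypothesis, the dependence on $p$ is optimal up to a constant in the exponent. This holds even against algorithms that may explore the model further (Theorem 8).

The idea is to give each transition a clock and each step of a reduced path a time. The times need not increase along the path, so a reduced path can describe interleavings that were left out. The time may also be infinite. Such a step never happens, and only takes the search to the place where the rest of the counterexample is stored.

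Local clocks go back to Lamport [11] and to the local-time semantics of timed automata [12], [13]. Here they are attached to an untimed model and driven by its stubborn sets. Freezing the transitions of a cycle comes from work of Valmari and Vogler [10], where it is used for traces and fair testing.

Section II illustrates the obstacles, and Section III gives the background. The main theorem is proven in Section IV and turned into an algorithm in Section V. Section VI contains the lower bounds. Section VII compares the method with the cycle condition.

## II. Two Motivating Examples

The first model has two processes and two variables $y$ and $z$, both initially 0.

| process | transition | guard | effect |
|---|---|---|---|
| 1 | wait | $y=0$ | none |
| 1 | stop | $y=0$ | $y:=1$ |
| 2 | prepare | $z=0$ | $z:=1$ |
| 2 | request | $z=1$ | $z:=2$ |
| 2 | enter | $y=1\wedge z=2$ | $z:=3$ |

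The model is **AG EF** terminating. The execution "prepare request wait$^\omega$" is fair to both processes and leaves the request unserved.

Use the stubborn set {wait, stop, enter} in the initial state, and all transitions elsewhere. The reduced state space consists of the wait loop and the path "stop prepare request enter". It contains no counterexample. Even so, the stubborn set tells us that the loop cannot interfere with prepare and request. We may imagine that the loop runs forever, cross the stop edge without counting it, and count prepare and request. This recovers the counterexample.

The second model has two bits. Process $i$ sets its bit with $u_i$ and clears it with $d_i$, alternately. When both bits are set, a transition $h$ may halt the system. The initial state is 01. Use $\{u_1,d_1,h\}$ at 01, $\{u_2,d_2,h\}$ at 10, and all transitions at 11.

The state 00 is never constructed. Every infinite reduced path visits 11 infinitely often, so it violates strong fairness towards $h$. However, $(d_2u_1d_1u_2)^\omega$ never enables $h$. We recover this execution from the reduced cycle $u_1d_2u_2d_1$ by giving its steps the times 2, 1, 4, 3. The state 11 is then entered at time 2 and left at time 1, and entered at time 4 and left at time 3. No time is spent in it.

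## III. Background on Stubborn Sets and Fairness

A model has an initial state $\hat s$ and a finite set $T$ of deterministic transitions. The set of transitions enabled at $s$ is $\mathit{en}(s)$. If a finite sequence $\sigma$ is executable from $s$, then $s\cdot\sigma$ is the resulting state. An *execution* is a finite or infinite sequence that is executable from $\hat s$. A finite execution is regarded as staying in its last state forever.

Each state $s$ has a label $\lambda(s)$ from a finite set. Some transitions are *visible*, and the others never change the label. The *observation* $\mathit{obs}(s,\sigma)$ lists the occurrences of visible transitions in $\sigma$, each paired with the label of the state that it leads to.

Errors are specified by a finite automaton $\mathcal A$ that reads observations. It has an initial state $\hat q$. It accepts a finite word by ending in $Q_{\rm fin}$, and an infinite word by visiting $Q_{\rm inf}$ infinitely often. Together with $\lambda(\hat s)$, the observation determines the sequence of labels up to stuttering. So the negation of any next-free linear temporal logic formula can be given in this form. We add to $Q_{\rm fin}$ a new state $\top$ with no outgoing edges.

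A *fairness assumption* is a finite collection of *tasks* $F\subseteq T$, each declared weak or strong. A task is enabled, or occurs, when one of its members does. An execution is *fair* if and only if every task that occurs only finitely often is

- disabled infinitely often, if it is weak, and
- disabled from some point on, if it is strong.

Tasks may overlap. Declaring $T$ itself a weak task expresses the usual rule that an execution may stop only in a terminal state. A *counterexample* is a fair execution whose observation is accepted by $\mathcal A$.

The reduced state space $R$ is constructed from $\hat s$ by firing, at each state $s$, the enabled members of a stubborn set $\mathcal T(s)\subseteq T$. As in [1], we speak of r-states and r-paths. We assume that $R$ records $\mathcal T(s)$, $\mathit{en}(s)$, and $\lambda(s)$ for each r-state.

In the following conditions, $s$ is an r-state, $t\in\mathcal T(s)$, and $\sigma$ is an *outside sequence*, that is, a finite sequence over $T\setminus\mathcal T(s)$.

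- **D0:** If $\mathit{en}(s)\ne\emptyset$, then $\mathit{en}(s)\cap\mathcal T(s)\neq\emptyset$.
- **D1:** If $\sigma t$ is executable from $s$, then so is $t\sigma$, and $s\cdot t\sigma=s\cdot\sigma t$.
- **D2:** If $t$ and $\sigma$ are executable from $s$, then so is $\sigma t$.
- **D3:** If $t\sigma$ is executable from $s$, then so is $\sigma$.
- **V:** If some enabled visible transition is in $\mathcal T(s)$, then all visible transitions are.
- **S:** For each $u\in\mathit{en}(s)$, some r-path leads from $s$ to an $s'$ with $u\in\mathcal T(s')$.

We call $R$ *suitable* if it is finite and obeys all six conditions. None of them mentions fairness. Condition S is the classical non-ignoring condition for safety, and can be enforced by inspecting terminal strong components [2]. The following observation is in essence from [1].

**Lemma 1 (old).** *In an **AG EF** terminating model, D0, D1, and D2 imply S.*

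*Proof.* By [1, Theorem 1], each terminal state that is reachable from an r-state $s$ is reachable from it by an r-path. Take such a path, and let $u\in\mathit{en}(s)$. If no stubborn set on the path contained $u$, then D2 and D1 would keep $u$ enabled up to the terminal state. ∎

We call stubborn sets that also obey D3 *two-sided*. Some such condition is necessary. In the first model of Section II, let the two processes be weak tasks, let request and enter be visible, and let all labels be equal. Add $y=1$ to the guard of request. The modified model is **AG EF** terminating and has exactly the same $R$, including the stubborn and enabled sets. All conditions but D3 still hold. However, every request is now served. So without D3, $R$ does not determine the answer.

Fortunately, D3 is often free. Following [3], an *independence relation* is a symmetric irreflexive relation on $T$ with the following property. In every state, independent transitions neither enable nor disable each other, and they commute if both are enabled. A set $P\subseteq\mathit{en}(s)$ is *persistent* if every sequence that is executable from $s$ and avoids $P$ consists of transitions independent of all of $P$.

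**Lemma 2.**

*(a) Let $P$ be persistent at $s$, and let $\mathcal T(s)$ consist of the transitions that are dependent on some member of $P$. Then D1, D2, and D3 hold, and $\mathcal T(s)\cap\mathit{en}(s)=P$.*

*(b) Assume D1 and D2. If no enabled member of $\mathcal T(s)$ can, in any state, enable a transition outside $\mathcal T(s)$, then D3 holds.*

*Proof.* (a) We have $P\subseteq\mathcal T(s)$, and an executable sequence that avoids $P$ avoids $\mathcal T(s)$. So $\mathcal T(s)\cap\mathit{en}(s)=P$, and the premise of each of D1, D2, and D3 implies $t\in P$. Thus $t$ is independent of the transitions of $\sigma$ and can be moved past them one at a time.

(b) We use induction on the outside sequence. Let $t\sigma u$ be executable from $s$, where $\sigma u$ is outside. Then $\sigma$ is executable from $s$, and D2 and D1 give $s\cdot\sigma t=s\cdot t\sigma$. Because $t$ does not enable $u$, it was already enabled at $s\cdot\sigma$. ∎

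Ample sets based on such an independence relation are covered by (a). Their visibility rule gives V, if we take $\mathcal T(s)=T$ in fully expanded states.

The next lemma collects the consequences of D1, D2, D3, and V that will be needed.

**Lemma 3.** *Let $R$ be suitable, $s$ an r-state, $a\in\mathcal T(s)\cap\mathit{en}(s)$, and $\sigma$ an outside sequence. Then $\sigma$ is executable from $s$ if and only if it is executable from $s\cdot a$. If it is, then*

1. *$s\cdot\sigma a$ exists and equals $s\cdot a\sigma$;*
2. *$\mathit{en}(s\cdot\sigma)$ agrees with $\mathit{en}(s)$ inside $\mathcal T(s)$, and with $\mathit{en}(s\cdot a\sigma)$ outside $\mathcal T(s)$;*
3. *$\mathit{obs}(s,\sigma)=\mathit{obs}(s\cdot a,\sigma)$ and $\mathit{obs}(s,\sigma a)=\mathit{obs}(s,a\sigma)$.*

*Proof.* The equivalence and item 1 follow from D1, D2, and D3. The first part of item 2 follows from D1 and D2. The second part is the equivalence applied to $\sigma t$, where $t\notin\mathcal T(s)$.

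If $a$ is visible, then by V, $\sigma$ has no visible transitions, and $\lambda(s\cdot\sigma a)=\lambda(s\cdot a\sigma)=\lambda(s\cdot a)$. Otherwise $\lambda(s\cdot a\rho)=\lambda(s\cdot\rho a)=\lambda(s\cdot\rho)$ for every prefix $\rho$ of $\sigma$. Both cases yield item 3. ∎

## IV. Fair Executions from the Reduced State Space

Throughout this section, $R$ is suitable.

A *timed word* $w$ is a set of *events* $(t,\theta)\in T\times(0,\infty)$ whose times are distinct and of which only finitely many lie below any bound. It stands for the sequence of its transitions in the order of time. The prefix with times at most $x$ is $w[x]$. The letter $x$ always denotes a finite time.

A *clock function* is a mapping $c:T\to[0,\infty]$. Transition $t$ is *frozen* if $c(t)=\infty$. A timed word *respects* $c$ if $\theta>c(t)$ for each of its events $(t,\theta)$. Intuitively, the history of $t$ has been settled up to time $c(t)$.

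A *step* from $(s,c)$, where $s$ is an r-state, consists of a transition $a\in\mathcal T(s)\cap\mathit{en}(s)$ and a time $\theta$. It is either *real*, with $c(a)<\theta<\infty$, or *virtual*, with $\theta=\infty$. It leads to $(s\cdot a,c')$, where

$$c'(t)=\begin{cases}\max(c(t),\theta)&\text{if }t\in\mathcal T(s),\\ c(t)&\text{otherwise.}\end{cases}$$

A real step has the event $(a,\theta)$ and the observation $\mathit{obs}(s,a)$. A virtual step has no event, and its observation is empty. Whenever $c(t)\le x<c'(t)$, the step *reports* on $t$ at time $x$. It reports $t$ enabled if $t\in\mathit{en}(s)$, and disabled otherwise.

A *timed path* is a sequence of consecutive steps whose finite times differ from each other and from the values of its first clock function.

Consider an infinite timed path from $(s,c)$, and let $X$ be the union of its stubborn sets. If the clock of every member of $X$ tends to or reaches $\infty$, we call the path an *$\omega$-move* from $(s,c)$ to $(s,c[X:=\infty])$. Its events, observation, and reports are those of its steps. Note that it leads back to the r-state where it started. A *move* is a step or an $\omega$-move.

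**Lemma 4.** *Let a move with event set $e$ lead from $(s,c)$ to $(s',c')$. Let $w'$ be a timed word that respects $c'$ and uses no time of $e$. Then $w=e\cup w'$ is a timed word that respects $c$. It is executable from $s$ if and only if $w'$ is executable from $s'$. If it is, then the following hold.*

1. *If $c(t)\le x<c'(t)$, then the report on $t$ at time $x$ is true of $s\cdot w[x]$.*
2. *If $c'(t)\le x$, then $t\in\mathit{en}(s\cdot w[x])$ if and only if $t\in\mathit{en}(s'\cdot w'[x])$.*
3. *$\mathit{obs}(s,w)$ is the observation of the move followed by $\mathit{obs}(s',w')$.*

*Proof.* Clocks never decrease, so $w$ respects $c$. We prove the claims on executability, enabledness, and observations for each time $x$ separately, that is, for $w[x]$ and $w'[x]$.

Consider first a step $(a,\theta)$. Because $w'$ respects $c'$, its transitions up to time $\theta$ are outside $\mathcal T(s)$.

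If $x<\theta$, then $w[x]=w'[x]$ is an outside sequence. The premise of item 1 implies $t\in\mathcal T(s)$, and that of item 2 implies $t\notin\mathcal T(s)$. Lemma 3 gives the claims, with $\mathit{obs}(s,w[x])=\mathit{obs}(s',w'[x])$.

If $x\ge\theta$, then $w[x]=\sigma a\rho$ and $w'[x]=\sigma\rho$, where $\sigma$ is outside. By Lemma 3, the former is executable from $s$ if and only if the latter is executable from $s'$. They then lead to the same state, and $\mathit{obs}(s,w[x])=\mathit{obs}(s,a)\,\mathit{obs}(s',w'[x])$. Item 1 is vacuous.

Consider now an $\omega$-move through $(s_0,c_0),(s_1,c_1),\ldots$. Let $w_j$ consist of $w'$ and the events of the steps that come after $(s_j,c_j)$. It respects $c_j$. Choose $n$ such that $c_n(t)>x$ for all $t\in X$. All later steps have times above $x$. So $w$ is a timed word, and $w_n[x]=w'[x]$.

Applying the step case $n$ times relates $w[x]$ at $s_0$ to $w'[x]$ at $s_n$. This gives item 1, because the clock of $t$ passes $x$ in exactly one of these steps, and item 2 applies to the steps before it. The sequence $w'[x]$ avoids $X$. So, by $n$ applications of Lemma 3, it is executable from $s_n$ if and only if it is executable from $s_0$, with the same observation and the same enabled transitions outside $X$ at its end. This gives the equivalence and item 2.

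By V, visible real steps have increasing times along the path. If there is any such step, then $X$ contains all visible transitions, and $\mathit{obs}(s',w')$ is empty. Item 3 follows by letting $x$ grow. ∎

We next describe $\omega$-moves finitely. Write $c\sim d$ if $d=h\circ c$ for some increasing bijection $h$ of $[0,\infty]$. This equivalence has finitely many classes $[c]$. Such an $h$ maps timed paths to timed paths. Let $m(c)$ be the greatest finite value of $c$, or 0 if there is none.

A *configuration* $(s,c,q)$ also contains a state $q$ of $\mathcal A$. During a step, $\mathcal A$ reads the observation of the step.

A *loop* is a finite timed path from $(s,c,q)$ to some $(s,d,q)$ that satisfies the following, where $X$ is the union of its stubborn sets.

- $d\sim c$, and $X$ contains a transition that is not frozen.
- $d(t)>m(c)$ for every $t\in X$.
- If its observation is not empty, then it visits $Q_{\rm inf}$.

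The loop justifies a *jump* from $(s,c,q)$ to $(s,c[X:=\infty],q')$. Here $q'=q$ if the observation of the loop is empty, and $q'=\top$ otherwise.

A jump *serves* a task $F$ if its loop has a real step by a member of $F$. A task $F$ is *excused*

- by a virtual step, if the step reports no member of $F$ enabled;
- by a jump, when $F$ is strong, if the loop reports no member of $F$ enabled;
- by a jump, when $F$ is weak, if the loop has a *quiet time* for $F$, that is, an $x$ with $m(c)<x<\min_{t\in X}d(t)$ at which it reports no member of $F$ enabled;
- by a configuration $(s,c,q)$, if every member of $F\cap\mathit{en}(s)$ is frozen.

A *witness* is a finite sequence of steps and jumps from $(\hat s,0,\hat q)$ to a configuration whose automaton state is in $Q_{\rm fin}$. Its real steps must have distinct times. Every task must be served by one of its jumps, or else be excused by all of its jumps, all of its virtual steps, and its last configuration. The steps inside the loops do not count as steps of the witness.

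**Theorem 5.** *Assume that $R$ is suitable. For every automaton $\mathcal A$ and every fairness assumption, there is a counterexample if and only if there is a witness.*

*Proof.* **From a witness to a counterexample.** Let $b>0$ exceed the times of the real steps of the witness. Then $b>m(c)$ in all its configurations. If there are weak tasks, let $F_0,F_1,\ldots$ list each of them infinitely often.

We turn each jump into an $\omega$-move. Let its loop $L$ lead from $c$ to $d$. Quiet times may be assumed to differ from the times of $L$, because they can be increased slightly. Let $c_0=c$. Given $c_k\sim c$ with $m(c_k)<b+k$, choose an increasing bijection $h_k$ of $[0,\infty]$ such that

- $h_k\circ c=c_k$;
- the finite times of $L$ above $m(c)$ are mapped into $(b+k,\,b+k+1)$;
- if the jump excuses $F_k$, then a quiet time for $F_k$ is mapped to $b+k+\frac12$.

These requirements are compatible, because the first one only constrains $h_k$ up to $m(c)$. Let $c_{k+1}=h_k\circ d$. Then $c_{k+1}\sim c$ and $m(c_{k+1})<b+k+1$. Furthermore, $c_{k+1}(t)>b+k$ for all $t\in X$.

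The image of each finite time of $L$ can be varied within an open interval. So we can make the finite times in all copies of all loops differ from each other and from the times of the steps of the witness. Then $h_0(L)\,h_1(L)\cdots$ is an $\omega$-move to $(s,c[X:=\infty])$.

The witness has become a finite sequence of moves. Apply Lemma 4 to them from last to first, starting with $w'=\emptyset$. The result is a timed word $w$ that is executable from $\hat s$. If some loop has a non-empty observation, then $\mathcal A$ accepts $\mathit{obs}(\hat s,w)$ by repeating that loop, and no later move contributes to the observation. Otherwise $\mathcal A$ accepts it by ending in $Q_{\rm fin}$.

Let $x\ge b$. By Lemma 4, $t$ is enabled at $\hat s\cdot w[x]$ if and only if the move that freezes $t$ reports so. If no move freezes $t$, then the last state of the witness decides instead. Therefore, a strong task that is excused throughout is disabled from time $b$ on. A weak task $F$ that is excused throughout is disabled at time $b+k+\frac12$ whenever $F_k=F$. Every other task is served, so it occurs infinitely often. Thus $w$ is fair.

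**From a counterexample to a witness.** Give the $i$th transition of the counterexample the time $i$, obtaining $\hat w$. Fix an accepting run of $\mathcal A$. Call a task *idle* if it occurs only finitely often in $\hat w$. By fairness, there is a time $x_0$ from which on all idle strong tasks are disabled.

We build the witness while maintaining a remainder $w\subseteq\hat w$, initially $\hat w$. In the current configuration $(s,c,q)$, the following will hold.

- $w$ respects $c$, is executable from $s$, and contains no event already used.
- Of the events of each unfrozen transition, all but finitely many are still in $w$.
- If $c(t)\le x$, then $t\in\mathit{en}(s\cdot w[x])$ if and only if $t\in\mathit{en}(\hat s\cdot\hat w[x])$.
- $\mathit{obs}(s,w)$ is accepted from $q$. Unless $q=\top$, this is by the rest of the fixed run.

If $w$ is empty, we stop. If it contains a member of $\mathcal T(s)$, let $(a,\theta)$ be the earliest such event. By D1, $a$ is enabled at $s$. We take the real step $(a,\theta)$ and remove the event from $w$.

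Otherwise, let $u$ be the first transition of $w$. It is enabled at $s$. By S, some r-path leads to a stubborn set that contains $u$. We take the first edge of a shortest such path as a virtual step.

In both cases the remainder respects the new clock function. By Lemma 4, the invariants are preserved and all reports are true of $\hat w$. Consecutive virtual steps keep $u$ the same and shorten the path, so there cannot be infinitely many of them in a row.

Assume that the steps go on forever, through configurations $(s_j,c_j,q_j)$. Let $X$ be the set of transitions that are in infinitely many of the stubborn sets. Their clocks tend to or reach $\infty$, because the finite times are distinct integers. Some member of $X$ makes infinitely many real steps, and so is never frozen. Choose $N$ such that

- all stubborn sets from $N$ on are subsets of $X$;
- the triple $(s_N,[c_N],q_N)$ recurs infinitely often;
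- $c_N(t)\ge x_0$ for all $t\in X$;
- after $N$, either no steps or infinitely many steps have a non-empty observation.

This is possible because there are finitely many triples. The steps from $N$ on form an $\omega$-move. They use up precisely the remaining events of the members of $X$, because each remainder respects its clock function.

For each idle weak task, fix a time above $m(c_N)$ at which it is disabled in $\hat w$. Take a recurrence $M>N$ of the triple so late that the path from $N$ to $M$ has the following properties.

- Its stubborn sets cover $X$.
- All clocks in $X$ end above $m(c_N)$ and above the times just fixed.
- It has a real step by every unfrozen member of $X$ that occurs infinitely often in $\hat w$.
- If the $\omega$-move has a non-empty observation, then so does this path, and it visits $Q_{\rm inf}$.

This path is a loop. Its reports are true and concern times from $x_0$ on, so its jump excuses every idle task. We replace the steps from $N$ on by this jump, and remove the events of members of $X$ from the remainder at $N$. Lemma 4, applied to the $\omega$-move, restores the invariants. In particular, if the jump leads to $\top$, then by V the remainder has no visible transitions. The construction continues from the target of the jump.

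Each jump freezes a new transition. So the construction ends, with $w=\emptyset$ and hence $q\in Q_{\rm fin}$.

A transition that occurs infinitely often in $\hat w$ must have been frozen. No virtual step can have frozen it, because virtual steps are taken only when $w$ contains no member of $\mathcal T(s)$. So a jump froze it, and that jump serves every task that contains it.

It remains to consider idle tasks. If a virtual step or the last configuration failed to excuse one, then a member of it would be enabled in $\hat w$ from some time on. This contradicts fairness. So we have a witness. ∎

By Lemma 1, for **AG EF** terminating models with a finite reduced state space, the theorem needs only the local conditions D0–D3 and V. No condition then depends on the order in which the states are constructed.

## V. Finding a Witness

Assume that sets $G_1,\ldots,G_p\subseteq T$, called *groups*, are given such that the stubborn set of each r-state is a union of groups. A task is *split* if one of these stubborn sets contains some but not all of its members. Let $f$ be the number of split tasks.

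For instance, consider $n$ components, where two transitions are dependent when they share a component. The sets of Lemma 2(a) are unions of the alphabets of the components, so we may take $p=n$. Tasks that consist of one transition are never split. If the other tasks are alphabets of components or $T$, then $f\le n+1$.

Below, $|R|$ and $|\mathcal A|$ count states and edges, and $\mathit{poly}$ is a fixed polynomial in $|T|$, $p$, and the number of tasks.

**Theorem 6.** *Given a suitable $R$, the existence of a counterexample under any weak and strong tasks can be decided, without further access to the model, in time*
$$2^{O(p\log p+f)}\cdot|R|\cdot|\mathcal A|\cdot\mathit{poly}.$$

*Proof.* We search for a witness. Every clock function that arises has the form $c(t)=\max\{\gamma_i\mid t\in G_i\}$ for some $\gamma_1,\ldots,\gamma_p\in[0,\infty]$, where $\max\emptyset=0$. So at most $(p+2)^p$ classes arise.

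Let $H$ be the graph whose vertices are the triples $(s,[c],q)$ and whose edges represent steps. An edge is given by a transition, the action of $\mathcal A$, and the position of $\theta$ among the values of $c$. These determine which transitions it reports enabled. Every path of $H$ lifts to a timed path from any representative of its first vertex.

The members of an unsplit task always have equal clocks. Only the move that freezes them can serve the task, and all other virtual steps and jumps excuse it trivially. So the requirement for an unsplit task is local. Each virtual step, each jump, and the last configuration must serve or excuse it. For split tasks, we try every choice of the set $\mathcal E$ of those that are to be excused throughout.

Fix $\mathcal E$, a union $X$ of groups, and whether the observation of the loop is to be empty. Call a loop *admissible* if it matches the last two choices, excuses the tasks in $\mathcal E$, and serves or excuses each unsplit task. Delete from $H$ the edges

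- whose stubborn set is not a subset of $X$,
- that report enabled a member of a strong task in $\mathcal E$, or
- that have a non-empty observation, if the observation is to be empty.

Then refine the strong components, as in [14]. In each component, delete the edges that report enabled a member of an unsplit strong task that has no real step in the component. Recompute the components and repeat until nothing changes. The number of rounds exceeds the number of tasks by at most one. Every admissible loop survives within one component, because it serves each unsplit strong task of which it reports a member enabled.

Let $C$ be a resulting component. For $F\subseteq T$, call a timed path from $c$ to $d$ *$F$-quiet* if, for some $x$ with $m(c)<x<\min_{t\in X}d(t)$, it reports no member of $F$ enabled at $x$. One graph search decides whether $C$ has an $F$-quiet path. The search extends each vertex with the position of $x$ among the clock values. It starts from all vertices with $x$ above all finite values, and succeeds when all clocks in $X$ have passed $x$. We run it for each weak task and for $F=\emptyset$.

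The set of frozen transitions is constant within $C$. So a timed path in $C$ that contains an $F$-quiet path is itself $F$-quiet. From any vertex of $C$, form a closed walk through all edges of $C$ and through one $F$-quiet path for each successful search. If $C$ contains an admissible loop, then this walk lifts to an admissible loop too. Indeed, the $\emptyset$-quiet path gives $d(t)>m(c)$ on $X$, the deletions take care of the strong tasks, and the other requirements only ask for certain edges or quiet paths to be included. Moreover, this loop serves every task that any loop in $C$ serves.

So one test per component suffices. If it succeeds, we add a jump edge from each vertex of $C$, labelled with the tasks served.

Finally, we search $H$ together with the jump edges, remembering which split tasks have been served. A virtual step is allowed if it excuses all unsplit tasks and all tasks in $\mathcal E$. The search succeeds at a vertex that excuses the same tasks and has $q\in Q_{\rm fin}$, provided that all split tasks outside $\mathcal E$ have been served.

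By Theorem 5, the answer is correct. There are at most $2^p$ sets $X$, $2^f$ sets $\mathcal E$, and $2^f$ sets of served tasks, which gives the bound. ∎

In an important special case, the order of the clocks can be forgotten. It covers weak fairness towards individual transitions, and also ordinary model checking of maximal executions.

**Theorem 7.** *Assume that $R$ is suitable, all tasks are weak, and no task other than $T$ is split. Then the existence of a counterexample can be decided in time $3^p\cdot|R|\cdot|\mathcal A|\cdot\mathit{poly}$.*

*Proof.* Replace each clock function by its set $Z$ of frozen transitions. This retains which transitions may make real steps, and which tasks are excused by virtual steps and configurations. Every jump serves $T$. So $T$ needs no quiet time, and is handled as above at a constant factor.

Consider a closed walk at $(s,Z,q)$ whose stubborn sets have the union $X$. Call it *good* if it has a real step, obeys the rule on $Q_{\rm inf}$, and satisfies the following. Every non-empty unsplit task $F\subseteq X\setminus Z$ has a real step on it, or is disabled at a vertex of it whose stubborn set contains $F$. Each loop of a witness yields a good walk, because the members of an unsplit task pass a quiet time in the same step.

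Conversely, traverse a good walk three times, giving each real step a time above all earlier finite times. Each traversal raises the unfrozen clocks in $X$ above all earlier finite values, in an order that depends only on the walk. So the second and third traversals together form a loop.

If a task $F$ is disabled at a vertex as above, then the step from that vertex is real, because $Z$ does not change. A time just below the time of this step in the second traversal is quiet for $F$. The first traversal is inserted into the witness as ordinary steps. Its virtual steps freeze nothing new, so they excuse all tasks.

Thus good walks may replace loops. Fix $Z$, the set $Z'=Z\cup X$, and whether the observation is empty. Keep the edges that stay at $Z$ and have their stubborn sets within $Z'$. If the observation is to be empty, keep only those with empty observations. A strong component then has a good walk matching these choices if and only if a walk through all its edges is one. There are at most $3^p$ pairs $Z\subseteq Z'$ of unions of groups. ∎

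## VI. The Cost Cannot Be Avoided

We use two consequences of the Exponential Time Hypothesis (ETH). First, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [15]. Second, $k\times k$ Clique cannot be solved in time $2^{o(k\log k)}$ [16, Theorem 2.4]. The latter problem asks whether a graph on $\{1,\ldots,k\}^2$ has a clique with one vertex from each row.

In the next theorem, an algorithm receives a description of the model, a suitable $R$, the groups, $\mathcal A$, and the tasks. Their total size is $N$. The algorithm may explore the model in any way it likes.

**Theorem 8.** *Assume ETH. Even for **AG EF** terminating models and $f=0$, the existence of a counterexample cannot be decided*

*(a) in time $2^{o(p)}N^{O(1)}$, when all tasks are weak;*

*(b) in time $2^{o(p\log p)}N^{O(1)}$, when strong tasks are allowed.*

*Proof.* (a) Take a 3-SAT formula with $n$ variables and $m$ clauses. The model has a driver and one process for each clause. The driver picks a literal of each variable in turn, remembering only the latest one. Then it executes request and waits.

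Clause process $j$ has the states idle, busy, and busy′, and starts idle. It has four transitions.

- call$_j$ takes it from idle to busy, if the driver is at a literal of clause $j$.
- spin$_j$ toggles it between busy and busy′.
- back$_j$ takes it from busy to idle.
- enter$_j$ terminates the driver, if the driver is waiting and process $j$ is idle.

The model is **AG EF** terminating. Each transition forms a weak task. The visible transitions are request and the enter$_j$, and $\mathcal A$ accepts the observation that consists of request alone.

If process $j$ is idle at some time after the request, then it stays idle, and fairness forces an enter. So in a counterexample every process has been called, and the picked literals satisfy the formula. Conversely, given a satisfying assignment, the driver can call every process and then request. The processes then spin in turn forever. This is fair, because each back$_j$ is disabled infinitely often.

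If some process is not idle, let its four transitions be the stubborn set. Otherwise use $T$. The enabled transitions of a non-idle process are local to it and form a persistent set. By Lemmas 1 and 2, and because these transitions are invisible, $R$ is suitable. At most one process is non-idle in any r-state, so $N$ is polynomial in $n+m$. The alphabets of the components give $p=m+1$. This proves (a).

(b) Take an instance of $k\times k$ Clique. We may assume that $k\ge2$ and that every two rows are joined by an edge. The model has a flag, a driver, and the workers $r_0,\ldots,r_k,y_1,\ldots,y_k$. Each worker is idle, active, or done, and has a first-in first-out queue of names of workers. Initially the workers are idle, the queues are empty, and the flag is down.

The driver walks from the source to the sink of an acyclic graph. Each edge is a transition that emits a pair $(\alpha,\beta)$, meaning that it appends $\beta$ to the queue of $\alpha$. The driver first emits $(r_0,r_1),\ldots,(r_{k-1},r_k)$. Then, for each $i<j$ in turn, it chooses an edge $\{(i,u),(j,v)\}$ of the instance and emits
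$$(r_{u-1},y_i),\quad(y_i,r_u),\quad(r_{v-1},y_j),\quad(y_j,r_v).$$
It then forgets the choice, so it has $O(k^4)$ states. The emitted relation is acyclic if and only if the same column is used throughout for each row. So the driver can emit an acyclic relation if and only if the required clique exists.

The other transitions are as follows.

- start$_\alpha$ makes an idle $\alpha$ active.
- pop$_\alpha$ removes the head of the non-empty queue of an active $\alpha$.
- finish$_\alpha$ makes an active $\alpha$ done, if the driver is at the sink, the queue of $\alpha$ is empty, and $\alpha$ is in no queue.
- clash$_{\alpha\beta}$, where $\alpha\ne\beta$, raises the flag, if it is down and both workers are active.
- restart restores the initial state, if all workers are done and the flag is down.

From any reachable state, the current round can be completed by starting the idle workers, running the driver, emptying the queues, and finishing. If the flag is then up, the state is terminal. Otherwise one more round with a clash leads to a terminal state. So the model is **AG EF** terminating.

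Each clash transition forms a strong task. Only restart is visible, and $\mathcal A$ accepts precisely the infinite observations. An accepted execution contains no clash. So a counterexample exists if and only if a round can be completed without two workers ever being active together.

In such a round, for each emitted $(\alpha,\beta)$, worker $\alpha$ pops that entry before $\beta$ finishes. So the active period of $\alpha$ precedes that of $\beta$, and the relation is acyclic. Conversely, if the driver can emit an acyclic relation, run it first, and then run the workers one at a time in a topological order.

The stubborn sets are chosen by the first applicable rule below.

1. If some $\alpha$ is idle, use the set $G_\alpha$ of all transitions that access its status. Only start$_\alpha$ is enabled in it, and outside sequences cannot change that. It affects nothing that outside transitions access.
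2. If the queue of some $\alpha$ has a head $\beta$, use {pop$_\alpha$, finish$_\alpha$, finish$_\beta$}. Here $\alpha$ is active. Outside sequences keep $\alpha$ active and $\beta$ at the head. So pop$_\alpha$ stays enabled and the other two stay disabled. Removing this head commutes with appending, and affects no guard outside the set.
3. Otherwise use $T$.

Thus D0–D3 and V hold, and Lemma 1 gives S. The driver moves only under rule 3, so the queues of an r-state hold at most one name in total. Therefore, $R$ has size $2^{O(k)}$ and can be constructed in that time. The sets $G_\alpha$, {pop$_\alpha$}, {finish$_\alpha$}, and $T$ give $p=6k+4$. An algorithm as in (b) would thus solve $k\times k$ Clique in time $2^{o(k\log k)}$. ∎

## VII. Comparison and Discussion

The cycle condition admits no bound like those of Section V. Consider its mild form **L** from [6]: for each visible transition, every cycle of the reduced state space has a state whose stubborn set contains that transition. Fully expanding a state on every cycle [5] implies L.

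**Theorem 9.** *For all $n,k\ge1$, some **AG EF** terminating model with $O(nk)$ transitions has a suitable $R$ with $nk+2$ states and $p=n$, although each of its reduced state spaces that obeys D0, D1, and L has at least $k^n$ states.*

*Proof.* The model has $n$ counters, initially 0, and a flag, initially down. Transition inc$_i$ increments counter $i$ if it is below $k$. For $0\le j<k$, wait$_{ij}$ is enabled when counter $i$ equals $j$, and has no effect. The visible transition $v_i$ raises the flag, if it is down and counter $i$ equals $k$. The model can always terminate by filling the counters and raising the flag.

Let $G_i$ consist of inc$_i$, $v_i$, and the wait$_{ij}$. Use $G_i$ for the first counter $i$ that is below $k$, and $T$ if there is none. The enabled members of this $G_i$ are invisible, and only members of $G_i$ access counter $i$. So $R$ is suitable. It has $nk+2$ states.

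Now assume only D0, D1, and L, and let $s$ be an r-state where all counters are below $k$. If inc$_i\in\mathcal T(s)$, then by D1 the enabled wait$_{ij}$ is also in $\mathcal T(s)$, because inc$_i$ disables it. So by D0, $s$ has a self-loop in the reduced state space. By L, every $v_i$ is in $\mathcal T(s)$. Each $v_i$ is disabled but can be enabled by repeating inc$_i$, so by D1 every inc$_i$ is in $\mathcal T(s)$. By induction, all $k^n$ such states are constructed. ∎

For these models, Theorem 7 takes time $3^n(nk)^{O(1)}$ for a fixed-size automaton and weak fairness towards each transition. With $k=2^n$ this is polynomial in the size of the model, while $k^n$ is not.

The results also apply to the corrected model of Peterson's algorithm in [1], which was checked there for up to four customers. Its stubborn sets can be completed to unions of customers without adding enabled transitions. Whether a transition is enabled depends only on its own customer, so Lemma 2(b) gives D3. Condition V holds if the transitions of any one customer are made visible. So, by Lemma 1 and Theorem 7, the reduced state spaces that were used there for may-access also decide eventual access under weak fairness, for each customer in turn.

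The method has limitations. It has not been implemented, so we do not know how many clock orders arise in practice. When the components are very small, the worst-case factor may exceed the size of the full state space. Nondeterministic transitions and weak stubborn sets are not covered, and we do not claim that the dependence on $f$ is optimal.

## References

[1] A. Valmari, "Stop it, and be stubborn!," in *Proc. ACSD*, 2015. arXiv:1504.02587.

[2] A. Valmari, "Stubborn sets for reduced state space generation," in *Advances in Petri Nets 1990*, LNCS 483, 1991.

[3] P. Godefroid, *Partial-Order Methods for the Verification of Concurrent Systems*, LNCS 1032, 1996.

[4] D. Peled, "All from one, one for all: On model checking using representatives," in *Proc. CAV*, LNCS 697, 1993.

[5] E. M. Clarke, O. Grumberg, and D. Peled, *Model Checking*. MIT Press, 1999.

[6] T. Neele, A. Valmari, and T. A. C. Willemse, "A detailed account of the inconsistent labelling problem of stutter-preserving partial-order reduction," *Logical Methods in Computer Science*, vol. 17, no. 3, 2021.

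[7] S. Evangelista and C. Pajault, "Solving the ignoring problem for partial order reduction," *Software Tools for Technology Transfer*, vol. 12, 2010.

[8] L. Brim, I. Černá, P. Moravec, and J. Šimša, "On combining partial order reduction with fairness assumptions," in *Proc. FMICS/PDMC 2006*, LNCS 4346, 2007.

[9] A. Valmari and W. Vogler, "Fair testing and stubborn sets," *Software Tools for Technology Transfer*, vol. 20, 2018.

[10] A. Valmari and W. Vogler, "Stubborn sets, frozen actions, and fair testing," *Fundamenta Informaticae*, vol. 178, pp. 139–172, 2021.

[11] L. Lamport, "Time, clocks, and the ordering of events in a distributed system," *Communications of the ACM*, vol. 21, no. 7, 1978.

[12] J. Bengtsson, B. Jonsson, J. Lilius, and W. Yi, "Partial order reductions for timed systems," in *Proc. CONCUR*, LNCS 1466, 1998.

[13] F. Herbreteau, B. Srivathsan, and I. Walukiewicz, "Checking timed Büchi automata emptiness using the local-time semantics," in *Proc. CONCUR*, 2022.

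[14] E. A. Emerson and C.-L. Lei, "Modalities for model checking: Branching time logic strikes back," *Science of Computer Programming*, vol. 8, no. 3, 1987.

[15] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?," *Journal of Computer and System Sciences*, vol. 63, no. 4, 2001.

[16] D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," *SIAM Journal on Computing*, vol. 47, no. 3, 2018. Theorem numbering as in arXiv:1902.08723.
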